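# Regularity of Closed Cones and Efficient Points of Complete Sets and of Convex Sets

Claude

*Autonomous unpublished manuscript*

**Summary:** Let a Hausdorff topological vector space be ordered by a closed pointed convex cone. It is shown that the cone is quasi regular if and only if every nonempty complete lower bounded set has Pareto efficient points, and that it is regular if and only if every nonempty closed convex order bounded set has such points. Quasi regularity is also characterized by the existence of $H$-efficient points of closed convex order bounded sets. Neither normality of the cone nor local convexity or completeness of the space is assumed. The first result settles a problem left open by Németh. The proofs rest on a selection theorem for blocks of a sequence, valid in every topological vector space.

**Mathematics Subject Classification:** Primary: 90C29, 46A40; Secondary: 46A16

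**Key words:** Regular cones, Pareto efficient points, $H$-efficiency, convex sets, block sequences.

## 0. Introduction

Efficient points are usually obtained from the convergence of decreasing nets. This paper concerns the converse question: for which classes of sets does the existence of efficient points force that convergence?

The direct implication is due to Borwein [1, Theorem 1], and the converse was studied by Németh [11]. He proved that a locally convex space ordered by a closed *normal* cone is quasi regular exactly when its nonempty complete lower bounded sets have efficient points, or exactly when the denumerable ones among them have $H$-efficient points [11, Theorems 8.1 and 9.1]. He removed normality for Banach spaces [11, Theorem 9.4] and left the general case open [11, Remarks 8.2 (b) and 9.6].

Many other existence theorems are known. Cones ensuring efficient points of compact sets were studied by Sterna-Karwat [15], [16], and the case of bounded complete sets by Ha [4], [5]. Conditions on the individual set are given and compared in [3], [12] and [14]. For minimal element theorems and for variational principles involving $H$-efficiency see [6] and [13]. We know of no later result which removes normality from Németh's characterization in general, or which characterizes regular cones by the efficient points of convex sets.

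We do both, for a closed cone in an arbitrary Hausdorff topological vector space. Theorem 6.1 shows that Németh's equivalences hold without normality and without local convexity, and that $H$-efficiency need only be tested on closed convex sets. Theorem 6.2 shows that the cone is regular as soon as every nonempty closed convex order bounded set has an efficient point. It is even enough to test closed sums of line segments. Thus, among closed cones, those for which all convex problems of this type are solvable are the same as those for which all the nonconvex ones are.

The sufficiency parts of these theorems follow familiar arguments. Necessity is also easy if one only asks for a *closed* set without efficient points in a complete space: a decreasing sequence has at most one cluster point, so a divergent one has a subsequence with closed range. The difficulty is to make the set complete when the space is not, or to make it convex, since both completion and the passage to a closed convex hull can create efficient points. We overcome it by a selection theorem which does not involve the order.

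After the terminology (Section 1) and some summation criteria (Section 2), the selection theorem is proved in Section 3. It is applied in Sections 4 and 5 to the subsets of an arbitrary closed full set. The results on lower bounded sets, including a version for two cones, are deduced in Section 6. The examples of Section 7 show that several natural smaller classes of convex sets do not suffice.

## 1. Basic Terminology

In what follows $Y$ is a real Hausdorff topological vector space and $K\subset Y$ is a closed cone. By a cone we mean a convex cone with $K\cap(-K)=\{0\}$. We write $x\le y$ for $y-x\in K$, and $[x,y]=(x+K)\cap(y-K)$. A set is *lower bounded* if it lies in some $x+K$, and *order bounded* if it lies in some $[x,y]$. A set $S$ is *full* if $[x,y]\subset S$ for all $x,y\in S$.

As in [11], a *decreasing net* is a nonempty totally ordered set, directed downward. A set $S$ is *quasi regular* if all decreasing nets in $S$ are Cauchy, and *regular* if they all converge to points of $S$. For $S=K$ these are the usual notions for cones. For complete sets the two notions coincide.

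A point $x\in M$ is *efficient* if $(x-K)\cap M=\{x\}$. The set of these points is $\operatorname{eff}M$. For a nonempty $H\subset K\setminus\{0\}$, the point $x\in M$ is *$H$-efficient* if
$$(x-H-K)\cap M=\emptyset .$$
Efficient points are $H$-efficient for every such $H$. We call a nonempty set $H\subset K$ *admissible* if $Y\setminus H$ is a neighbourhood of $0$.

For a family $(d_i)_{i\in I}$ in $Y$ put
$$Z(d_i\mid i\in I)=\Big\{\sum_{i\in F}a_id_i\ \Big|\ F\subset I\text{ finite},\ 0\le a_i\le 1\Big\}.$$
When we speak of the coefficients or the support of an element of this set, a representation is understood to be fixed. If $x\in Y$ and all $d_i$ are in $K$, the closed convex set
$$x-\operatorname{cl}Z(d_i\mid i\in I)$$
will be called a *$K$-zonoid*. It is *denumerably generated* if $I=\mathbb N$, and it is then separable.

An *$F$-seminorm* is a function $p:Y\to[0,\infty)$ such that $p(x+y)\le p(x)+p(y)$, $p(tx)\le p(x)$ for $|t|\le1$, and $p(tx)\to0$ as $t\to0$. Every neighbourhood of $0$ contains a set $\{p<\varepsilon\}$ with $\varepsilon>0$ and $p$ a continuous $F$-seminorm [7, Section 2.7].

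## 2. Regular Sets and Summation

The first lemma is a form of Lemmas 7.2 and 10.2 in [11].

**Lemma 2.1:** *For a set $S\subset Y$ the following assertions are equivalent:*

(a) *$S$ is quasi regular;*

(b) *$x_n-x_{n+1}\to0$ for every decreasing sequence $(x_n)$ in $S$.*

**Proof:** It is clear that (a) implies (b). If a decreasing net in $S$ is not Cauchy, there is a balanced neighbourhood $U$ of $0$ such that below each element of the net one finds two of its elements $x'\ge x''$ with $x'-x''\notin U$. Choosing such pairs successively, we get a sequence which violates (b). ■

**Lemma 2.2:** *Let $S$ be quasi regular, let $d_i\in K$ for $i\in I$, and let $x-Z(d_i\mid i\in I)\subset S$. Then for every neighbourhood $U$ of $0$ there is a finite set $F_0\subset I$ with $Z(d_i\mid i\in I\setminus F_0)\subset U$.*

**Proof:** Otherwise there are elements $z_n\in Z(d_i\mid i\in I)\setminus U$ with pairwise disjoint supports. The points $x-(z_1+\dots+z_n)$ form a decreasing sequence in $S$, which contradicts Lemma 2.1. ■

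The next lemma is the existence argument of [1].

**Lemma 2.3:** *If $M$ is regular, then $M\subset\operatorname{eff}M+K$.*

**Proof:** Let $y\in M$. A decreasing net in $M\cap(y-K)$ has a limit in $M$. Since $K$ is closed, this limit is a lower bound of the net. By Zorn's lemma $M\cap(y-K)$ has a minimal element, and this element is an efficient point of $M$. ■

## 3. A Selection Theorem for Blocks

A *block sequence* of $(d_n)$ will mean a sequence of the form
$$h_k=\sum_{N_k<n\le N_{k+1}}b_nd_n,\qquad 0\le b_n\le1,\quad N_1<N_2<\cdots .$$
Observe that $Z(h_k\mid k\in\mathbb N)\subset Z(d_n\mid n\in\mathbb N)$, and that blocks of elements of $K$ belong to $K$.

**Theorem 3.1:** *Let $p$ be an $F$-seminorm on a real vector space and let $\inf_np(d_n)>0$. Then there exist a block sequence $(h_k)$ of $(d_n)$ and a number $\delta>0$ such that*
$$p\Big(\sum_ka_kh_k\Big)\ge\delta \tag{3.1}$$
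*for every finitely supported real sequence $(a_k)$ which satisfies, for some $j$,*
$$|a_k|\le1\ \ (k<j),\qquad \tfrac12\le a_j\le1,\qquad 0\le a_k\le1\ \ (k>j). \tag{3.2}$$

We prepare the proof by some notation and a lemma. Replacing $p$ by $\min(p,1)$, we may suppose that $p\le1$. In this section a *compact* set is a nonempty compact subset of a finite dimensional subspace with its Euclidean topology. The function $p$ is continuous on such a subspace. Hence $\sup_{x\in X}p(x/r)\to0$ as $r\to\infty$, for every compact $X$.

For $N\ge1$ put $Z_N=Z(d_n\mid n>N)$ and $B_N=c_NZ_N$, where either $c_N=1$ for all $N$, or $c_N=1/N$ for all $N$. The choice will be made below. The sets $B_N$ decrease, and $sB_N\subset B_N$ for $0\le s\le1$. Define
$$\sigma_N(y)=\inf_{z\in B_N}p(y+z),\qquad \sigma(y)=\sup_N\sigma_N(y).$$
The functions $\sigma_N$ increase with $N$. Each of them, and hence also $\sigma$, has the properties
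$$\sigma(y)\le p(y),\qquad|\sigma(y)-\sigma(y')|\le p(y-y'),\qquad\sigma(sy)\le\sigma(y)\ \ (0\le s\le1).$$

**Lemma 3.2:** *Suppose that $\delta>0$ has the following property:*

$(*)$ *For every $N$ and every compact $X$ there is $h\in B_N$ such that $\sigma(x+th)>\delta$ for all $x\in X$ and $t\in[\frac12,1]$.*

*Then the conclusion of Theorem 3.1 holds with this $\delta$.*

**Proof:** Put $N_1=1$. Suppose that $h_1,\dots,h_{j-1}$ and $N_j$ have been chosen, and let
$$X_j=\Big\{\sum_{k<j}a_kh_k\ \Big|\ |a_k|\le1\Big\},\qquad X_1=\{0\}.$$
Take $h_j\in B_{N_j}$ according to $(*)$, applied to $X_j$. The compact set $X_j+[\frac12,1]h_j$ is covered by the increasing sequence of relatively open sets $\{\sigma_N>\delta\}$. We can therefore choose $N_{j+1}>N_j$, beyond the support of $h_j$, so that $\sigma_{N_{j+1}}>\delta$ on this compact set.

Let $(a_k)$ satisfy (3.2). The blocks $h_k$ with $k>j$ have disjoint supports beyond $N_{j+1}$, and their coefficients do not exceed $c_{N_{j+1}}$. Thus $\sum_{k>j}a_kh_k\in B_{N_{j+1}}$, and
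$$p\Big(\sum_ka_kh_k\Big)\ge\sigma_{N_{j+1}}\Big(\sum_{k\le j}a_kh_k\Big)>\delta .\qquad■$$

**Proof of Theorem 3.1:** Since $p(d_n)\le2p(d_n/2)$, there is $\varepsilon>0$ such that $p(td_n)\ge\varepsilon$ for all $n$ and all $t\in[\frac12,1]$. Consider the decreasing limit
$$\eta=\lim_{N\to\infty}\ \sup\{p(z/N)\mid z\in Z_N\}.$$

*Case 1: $\eta=0$.* Take $c_N=1$. Fix an integer $r\ge1$ such that $p(z/r)\le\varepsilon/8$ for all $z\in Z_r$. We show first that
$$p(y)\le r\sigma(y)+\varepsilon/8\qquad\text{for all }y. \tag{3.3}$$
Let $\theta>\sigma(y)$. Every $Z_N$ contains an element $z$ with $p(y+z)<\theta$. Hence there are $z_1,\dots,z_r\in Z_r$ with disjoint supports and with $p(y+z_i)<\theta$. Their sum $z$ belongs to $Z_r$, and
$$p(y+z/r)\le p(ry+z)<r\theta .$$
So $p(y)\le r\theta+\varepsilon/8$, which gives (3.3).

Put $\delta=\varepsilon/(8r)$ and assume that $(*)$ fails for some $N$ and $X$. For each $n>N$ we have $d_n\in B_N$, so there are $x_n\in X$ and $t_n\in[\frac12,1]$ with $\sigma(x_n+t_nd_n)\le\delta$. From $t_nd_n+Z_n\subset Z_{n-1}$ we obtain
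$$\sigma_{n-1}(x_n)\le\sigma_n(x_n+t_nd_n)\le\delta .$$
Let $x\in X$ be the limit of a subsequence of $(x_n)$. For fixed $L$ we have $\sigma_L(x_n)\le\delta$ for all large $n$, and so $\sigma_L(x)\le\delta$. Thus $\sigma(x)\le\delta$. By (3.3), both $p(x)$ and $p(x_n+t_nd_n)$ are at most $\varepsilon/4$. Consequently
$$\varepsilon\le p(t_nd_n)\le\varepsilon/2+p(x_n-x),$$
which is impossible along the subsequence. Hence $(*)$ holds and Lemma 3.2 applies.

In the remaining cases $\eta>0$. We take $c_N=1/N$ and consider the decreasing limit
$$\beta=\lim_{N\to\infty}\ \sup\{\sigma(w)\mid w\in B_N\}.$$

*Case 2: $\eta>0$ and $\beta>0$.* Given $N$ and a compact $X$, choose an integer $r\ge1$ with $p(x/r)<\beta/4$ for all $x\in X$. Then choose $w\in B_{2rN}$ with $\sigma(w)>3\beta/4$. The element $h=2rw$ lies in $N^{-1}Z_{2rN}\subset B_N$. For $x\in X$ and $t\in[\frac12,1]$ we have $2rt\ge r\ge1$, whence
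$$\sigma(x+th)\ge\sigma\Big(w+\frac{x}{2rt}\Big)\ge\sigma(w)-p(x/r)>\beta/2 .$$
Thus $(*)$ holds with $\delta=\beta/2$, and Lemma 3.2 applies again.

*Case 3: $\eta>0$ and $\beta=0$.* Put $\gamma=\eta/20$. Choose integers $L_0<L_1<\cdots$ such that $\sigma<\gamma2^{-i}$ on $B_{L_i}$, and choose $w_0\in B_{L_0}$ with $p(w_0)>\eta/2$.

If $w_i\in B_{L_i}$ is given, then $\sigma_N(w_i)<\gamma2^{-i}$ for every $N$. Hence there is $w_{i+1}\in B_{L_{i+1}}$, supported beyond the support of $w_i$, such that
$$p(w_i+w_{i+1})<\gamma2^{-i}.$$
Put $v_k=w_{2k}$ for $k\ge0$. Since $v_k-v_{k+1}=(w_{2k}+w_{2k+1})-(w_{2k+1}+w_{2k+2})$, we get
$$p(v_k-v_l)\le2\gamma4^{-k}\quad(l\ge k),\qquad p(v_l)\ge\eta/2-2\gamma .$$
Let $b_0,\dots,b_l\in[-1,1]$ have sum $b\ge1$. Then
$$p\Big(\sum_{k=0}^lb_kv_k\Big)\ge p(bv_l)-\sum_{k=0}^lp(v_k-v_l)\ge\frac\eta2-2\gamma-\frac{8\gamma}3\ge\frac\eta4 . \tag{3.4}$$

Divide $(v_k)$ into consecutive groups, the $j$-th group having $2\cdot3^{j-1}$ terms, and let $h_j$ be the sum of the $j$-th group. This is a block sequence of $(d_n)$. If $(a_k)$ satisfies (3.2), then $\sum_ka_kh_k$ is a combination of the $v_k$ with coefficients in $[-1,1]$, and the sum of these coefficients is at least
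$$3^{j-1}-\sum_{k<j}2\cdot3^{k-1}=1 .$$
By (3.4), the inequality (3.1) holds with $\delta=\eta/4$. ■

**Remarks 3.3:** (a) The ingredients of the proof have classical models. Lemma 3.2 follows Mazur's construction of basic sequences, which Kalton [8] adapted to $F$-spaces. The averaging over disjoint supports in Case 1 is the device used by Drewnowski [2] for operators on $l_\infty$. Case 3 is the successive approximation of the closed graph theorem; that theorem plays a comparable part in the selection theorem of Kalton and Shapiro [10].

(b) The constant sequence $d_n=1$ in $\mathbb R$ shows that blocks cannot be replaced by subsequences, and that the sign condition for $k>j$ in (3.2) cannot be omitted. Even in an infinite dimensional quasi-Banach space there may be no basic sequence to select [9].

## 4. Quasi Regularity and $H$-Efficiency

A single block sequence produces both kinds of sets without efficient points that we need.

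**Proposition 4.1:** *Let $S$ be a full set which is not quasi regular. Then there exist $x\in S$ and a sequence $(h_k)$ in $K$ such that, for*
$$H=\{h_k/2\mid k\in\mathbb N\},\quad M_1=\Big\{x-\sum_{k=1}^nh_k\ \Big|\ n\in\mathbb N\Big\},\quad M_2=x-\operatorname{cl}Z(h_k\mid k\in\mathbb N),$$
*the following assertions hold:*

(i) *$H$ is denumerable and admissible;*

(ii) *$M_1$ is a complete, denumerable, totally ordered subset of $S$ without $H$-efficient points;*

(iii) *$M_2$ lies in $\operatorname{cl}S$ and has no $H$-efficient points.*

**Proof:** By Lemma 2.1 there is a decreasing sequence $(x_n)$ in $S$ whose differences $x_n-x_{n+1}$ do not tend to $0$. Choose a continuous $F$-seminorm $p$ and a subsequence $(d_n)$ of these differences with $\inf_np(d_n)>0$. Put $x=x_1$. Every point of $x-Z(d_n\mid n\in\mathbb N)$ belongs to some interval $[x_m,x_1]$, and hence to $S$.

Let $(h_k)$ and $\delta$ be given by Theorem 3.1, and write $Z=Z(h_k\mid k\in\mathbb N)$. Then $h_k\in K$ and $x-Z\subset S$. In particular $M_1\subset S$ and $M_2\subset\operatorname{cl}S$.

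(i) By (3.1) we have $p(h_k/2)\ge\delta$, and $p(h_j-h_k)\ge\delta$ for $j>k$.

(ii) Put $y_n=x-\sum_{k\le n}h_k$. By (3.1), $p(y_m-y_n)\ge\delta$ for $m\ne n$. Thus every Cauchy filter on $M_1$ contains a singleton, and $M_1$ is complete. Since $y_{n+1}=y_n-h_{n+1}\in y_n-H-K$, no $y_n$ is $H$-efficient.

(iii) Let $u\in\operatorname{cl}Z$, and consider the open neighbourhood $V=\{y\mid p(y-u)<\delta/2\}$ of $u$. Fix $z_0\in Z\cap V$ and an index $j$ beyond the support of $z_0$.

Let $z=\sum_ka_kh_k$ be any element of $Z\cap V$. The difference $z-z_0$ has coefficients in $[-1,1]$ for $k<j$, and it has the coefficients $a_k\in[0,1]$ for $k\ge j$. As $p(z-z_0)<\delta$, Theorem 3.1 forces $a_j<\frac12$. Therefore $z+h_j/2\in Z$.

The index $j$ does not depend on $z$, and $u\in\operatorname{cl}(Z\cap V)$. It follows that $u+h_j/2\in\operatorname{cl}Z$. Hence $(x-u)-h_j/2\in M_2$, and $x-u$ is not an $H$-efficient point of $M_2$. ■

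**Theorem 4.2:** *For a closed full set $S$ the following assertions are equivalent:*

(a) *$S$ is quasi regular;*

(b) *Each nonempty subset of $S$ has $H$-efficient points for every admissible $H$;*

(c) *Each nonempty complete subset of $S$ has efficient points;*

(d) *Each complete, denumerable, totally ordered subset of $S$ has $H$-efficient points for every denumerable admissible $H$;*

(e) *Each denumerably generated $K$-zonoid in $S$ has $H$-efficient points for every denumerable admissible $H$.*

**Proof:** (a) $\Rightarrow$ (b): Suppose that a nonempty $M\subset S$ has no $H$-efficient point for some admissible $H$. Then there are $x_n\in M$ and $h_n\in H$ with $x_{n+1}\le x_n-h_n$. The sequence
$$x_1,\ x_1-h_1,\ x_2,\ x_2-h_2,\ \dots$$
is decreasing, and it lies in $S$ because $S$ is full. Its differences include the elements $h_n$, which do not tend to $0$. This contradicts Lemma 2.1.

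(a) $\Rightarrow$ (c): A complete subset of $S$ is regular, so Lemma 2.3 applies.

The implications (b) $\Rightarrow$ (d), (b) $\Rightarrow$ (e) and (c) $\Rightarrow$ (d) are immediate. By Proposition 4.1, each of (d) and (e) implies (a). ■

**Remark 4.3:** The proof of the equivalence of (a), (b) and (d) uses neither the closedness of $S$ nor that of $K$.

## 5. Regularity and Efficient Points of Convex Sets

Once quasi regularity is known, an efficient point of a $K$-zonoid supplies a sum for its generators. Recall that a family $(d_i)_{i\in I}$ is *summable* if its finite sums converge along the finite subsets of $I$, directed by inclusion.

**Lemma 5.1:** *Let $S$ be quasi regular, let $d_i\in K$ for $i\in I$, and put $Z=Z(d_i\mid i\in I)$. If $x-Z\subset S$ and $x-u$ is an efficient point of $x-\operatorname{cl}Z$, then $(d_i)$ is summable with sum $u$.*

**Proof:** Take a net $z_\lambda=\sum_ia_i^\lambda d_i$ in $Z$ converging to $u$. Since $[0,1]^I$ is compact, we may pass to a subnet and suppose that $a_i^\lambda\to a_i$ for every $i$. For fixed $i$ the points $z_\lambda+(1-a_i^\lambda)d_i$ are in $Z$, and so $u+(1-a_i)d_i\in\operatorname{cl}Z$. The efficiency of $x-u$ gives $a_id_i=d_i$.

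Let $U$ be a closed neighbourhood of $0$ and let $F_0$ be as in Lemma 2.2. For every finite $F\supset F_0$ we have $z_\lambda-\sum_{i\in F}a_i^\lambda d_i\in U$. Passing to the limit in $\lambda$ yields $u-\sum_{i\in F}d_i\in U$. ■

**Theorem 5.2:** *For a closed full set $S$ the following assertions are equivalent:*

(a) *$S$ is regular;*

(b) *$M\subset\operatorname{eff}M+K$ for each closed subset $M$ of $S$;*

(c) *Each nonempty closed convex subset of $S$ has efficient points;*

(d) *Each $K$-zonoid in $S$ has efficient points.*

*If $Y$ is metrizable or $S$ is complete, it suffices to consider denumerably generated $K$-zonoids in* (d).

**Proof:** Lemma 2.3 gives (a) $\Rightarrow$ (b), and (b) $\Rightarrow$ (c) $\Rightarrow$ (d) is clear.

(d) $\Rightarrow$ (a): By Theorem 4.2, $S$ is quasi regular. Since $S$ is closed, (d) and Lemma 5.1 show that
$$d_i\in K\ \ (i\in I),\quad x-Z(d_i\mid i\in I)\subset S\quad\Longrightarrow\quad(d_i)_{i\in I}\text{ is summable}. \tag{5.1}$$

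Every decreasing net has a cofinal subset which is well ordered by $\ge$. A Cauchy net with a convergent subnet converges, and a decreasing net with a least element converges trivially. It is therefore enough to prove that, for each limit ordinal $\kappa$, every decreasing transfinite sequence $(x_\xi)_{\xi<\kappa}$ in $S$ converges. The limit then lies in the closed set $S$.

We use induction on $\kappa$, and suppose the assertion true for all smaller limit ordinals. For $\xi<\kappa$ define
$$y_0=x_0,\qquad y_{\xi+1}=x_\xi,\qquad y_\xi=\lim_{\zeta<\xi}x_\zeta\quad\text{if $\xi$ is a limit ordinal}.$$
As $K$ is closed, we have $x_\xi\le y_\xi$, and $y_\xi\le x_\zeta$ for $\zeta<\xi$. Hence $d_\xi=y_\xi-x_\xi$ is in $K$, and for $\xi_1<\dots<\xi_n$ we have
$$d_{\xi_1}+\dots+d_{\xi_n}\le x_0-x_{\xi_n}.$$
Since $S$ is full, $x_0-Z(d_\xi\mid\xi<\kappa)\subset S$. By (5.1), every subfamily of $(d_\xi)$ is summable.

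Put $s_\alpha=\sum_{\xi<\alpha}d_\xi$ for $\alpha\le\kappa$. Then $s_0=0$ and $s_{\alpha+1}=s_\alpha+d_\alpha$. Moreover,
$$s_\alpha=\lim_{\zeta<\alpha}s_\zeta\qquad\text{for every limit ordinal }\alpha\le\kappa. \tag{5.2}$$
Indeed, let $U$ be a closed neighbourhood of $0$, and let $F_0$ be given by Lemma 2.2 for $(d_\xi)_{\xi<\alpha}$. If $\zeta<\alpha$ exceeds all the elements of $F_0$, then $s_\alpha-s_\zeta=\sum_{\zeta\le\xi<\alpha}d_\xi\in U$.

We claim that $x_0-s_\alpha=y_\alpha$ for all $\alpha<\kappa$. This is true for $\alpha=0$. It passes from $\alpha$ to $\alpha+1$ because $y_\alpha-d_\alpha=x_\alpha=y_{\alpha+1}$, and it passes to limit ordinals by (5.2) and the definition of $y_\alpha$. Thus $x_\xi=x_0-s_{\xi+1}$ for all $\xi<\kappa$. By (5.2) for $\alpha=\kappa$, the transfinite sequence $(x_\xi)$ converges to $x_0-s_\kappa$.

To prove the last assertion, assume (d) only for denumerably generated $K$-zonoids. Theorem 4.2 still gives the quasi regularity of $S$, which settles the case of a complete $S$. Also, (5.1) holds for $I=\mathbb N$. Applied to $d_n=x_n-x_{n+1}$, it shows that every decreasing sequence $(x_n)$ in $S$ converges.

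Let $Y$ be metrized by an invariant metric. In a decreasing net in $S$, which is Cauchy, choose $x_1\ge x_2\ge\cdots$ so that the part of the net below $x_n$ has diameter less than $1/n$. The limit of $(x_n)$ is then the limit of the net. ■

**Remark 5.3:** Theorems 10.4 and 10.6 of [11] also concern the subsets of a given set. There the space is normal and locally convex, while the set need not be full. Example 7.2 will show that fullness cannot be omitted from Theorems 4.2 and 5.2.

## 6. Efficient Points of Lower Bounded Sets

The set $K$ is closed and full, and every lower bounded set is a translate of a subset of $K$. We can now state the main results.

**Theorem 6.1:** *Let $Y$ be a Hausdorff topological vector space ordered by a closed cone $K$. Then the following assertions are equivalent:*

(a) *$K$ is quasi regular;*

(b) *Each nonempty lower bounded set has $H$-efficient points for every admissible $H$;*

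(c) *Each nonempty complete lower bounded set has efficient points;*

(d) *Each complete, denumerable, totally ordered and order bounded set has $H$-efficient points for every denumerable admissible $H$;*

(e) *Each nonempty closed, convex, separable and order bounded set has $H$-efficient points for every denumerable admissible $H$.*

**Proof:** Theorem 4.2 for $S=K$, together with a translation, shows that (a) implies (b) and (c). The implications (b) $\Rightarrow$ (d), (b) $\Rightarrow$ (e) and (c) $\Rightarrow$ (d) are clear. If (a) fails, apply Proposition 4.1 to $S=K$. The sets $M_1$ and $M_2$ lie in $[0,x]$, and they violate (d) and (e) respectively. ■

**Theorem 6.2:** *Let $Y$ be a Hausdorff topological vector space ordered by a closed cone $K$. Then the following assertions are equivalent:*

(a) *$K$ is regular;*

(b) *$M\subset\operatorname{eff}M+K$ for each closed lower bounded set $M$;*

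(c) *Each nonempty closed convex order bounded set has efficient points;*

(d) *Each order bounded $K$-zonoid has efficient points.*

*If $Y$ is metrizable or $K$ is complete, it suffices to consider separable sets in* (c) *and denumerably generated $K$-zonoids in* (d).

**Proof:** Apply Theorem 5.2 to $S=K$, and note that a $K$-zonoid $x-\operatorname{cl}Z$ contained in $K$ lies in $[0,x]$. ■

**Remarks 6.3:** (a) Theorem 6.1 shows that the hypothesis of normality is superfluous both in condition (c′) of [11, Theorem 8.1] and in [11, Theorem 9.1]. This answers the questions raised in Remarks 8.2 (b) and 9.6 of that paper. By Remark 4.3, assertions (a), (b) and (d) of Theorem 6.1 remain equivalent for cones which are not closed.

(b) If $K$ is complete, all the assertions of Theorems 6.1 and 6.2 are equivalent. In particular, Theorem 9.4 of [11] extends from Banach spaces to all complete Hausdorff topological vector spaces.

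We pass to the setting of two cones. According to [11, Definition 11.1], a subcone $K_0$ of $K$ is *$K$ bound regular* if every $K_0$ increasing, $K$ order bounded net in $K_0$ converges in $K_0$. It is *quasi $K$ bound regular* if every such net is Cauchy.

**Corollary 6.4:** *Let $K_0\subset K$ be closed cones in $Y$, and let efficiency refer to the order of $K_0$. Then:*

(i) *$K_0$ is quasi $K$ bound regular if and only if each nonempty complete $K$ lower bounded set has efficient points;*

(ii) *$K_0$ is $K$ bound regular if and only if each nonempty closed convex $K$ lower bounded set has efficient points.*

**Proof:** Order $Y$ by $K_0$. The set $S=K$ is closed, and it is full because $K+K_0\subset K$. If $A\subset K_0$ is a $K_0$ increasing net with the $K$ upper bound $u$, then $u-A$ is a $K_0$ decreasing net in $S$.

Conversely, if $A$ is a $K_0$ decreasing net in $S$ and $u\in A$, then $u-(A\cap(u-K_0))$ is a $K_0$ increasing net in $K_0$ with the $K$ upper bound $u$. Hence $K_0$ is (quasi) $K$ bound regular exactly when $S$ is (quasi) regular. It remains to apply Theorems 4.2 and 5.2. ■

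## 7. Smaller Classes of Convex Sets

The first example shows that in an incomplete space the complete convex sets may be too few to detect quasi regularity.

**Example 7.1:** Let $Y$ be the space of eventually constant real sequences, with the uniform norm and the coordinatewise order. The indicator functions of the sets $\{n,n+1,\dots\}$ show that $K$ is not quasi regular.

The space $Y$ is the union of the finite dimensional subspaces $E_n$ of sequences which are constant from the $n$-th term on. Let $M$ be a nonempty complete convex set. By Baire's theorem some $M\cap E_n$ has an interior point relative to $M$, and convexity then gives $M\subset E_n$. If $M$ is lower bounded, its decreasing nets converge coordinatewise, hence in $E_n$. So $M$ is regular and has efficient points by Lemma 2.3.

Even in a Hilbert space it is not enough to test the norm bounded closed convex sets together with all the affine sections of the cone.

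**Example 7.2:** Let $Y=\mathbb R\times l_2$, and put
$$q(x)=\Big(\sum_{n\ge1}4^{-n}x_n^2\Big)^{1/2},\qquad K=\{(t,x)\mid t\ge q(x)\}.$$
If $e_n$ are the unit vectors of $l_2$, the points $(2^{2-n},e_n)$ form a decreasing sequence in $K$ which is not Cauchy. Thus $K$ is not quasi regular. The closed ball of radius $3$ about $0$ contains this sequence, so it is not quasi regular either.

The functional $(t,x)\mapsto t$ is strictly positive on $K\setminus\{0\}$. By weak compactness it attains its minimum on every nonempty norm bounded closed convex set, and a minimum point is efficient. In particular, the above ball satisfies (e) of Theorem 4.2 and (c) of Theorem 5.2, but not (a) of either theorem.

Now let $M=K\cap(y+L)$, where $y\in K$ and $L$ is a subspace. If $L\cap K=\{0\}$, every point of $M$ is efficient. Otherwise take $l\in L\cap K$, $l\ne0$, and let $s\ge0$ be the largest number with $y-sl\in K$. The point $m=y-sl=(t,x)$ lies in $M$ and satisfies $t=q(x)$.

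If $m$ is not efficient, then $m=m'+l'$ with $m'=(t',x')\in M$ and $l'=(t'',x'')\in(L\cap K)\setminus\{0\}$. In the relations
$$t=t'+t''\ge q(x')+q(x'')\ge q(x)=t$$
equality holds throughout. Since the norm $q$ is strictly convex, $m'$ is a multiple of $l'$. Hence $m'\in L$, so that $M=K\cap L$, and $0$ is efficient. In every case $M$ has efficient points.

Finally, the restriction to separable sets in Theorem 6.2 is not possible in all locally convex spaces.

**Example 7.3:** Let $\Gamma=\omega_1\times\{0,1\}$, where $\omega_1$ is the first uncountable ordinal. Let $Y$ consist of the real functions on $\Gamma$ which are constant outside some countable set, with the pointwise topology and order. The cone $K$ is closed and quasi regular. The indicator functions of the sets $\Gamma\setminus([0,\xi)\times\{0\})$, $\xi<\omega_1$, form a decreasing net in $K$ whose pointwise limit is not in $Y$. So $K$ is not regular, and by Theorem 6.2 some nonempty closed convex order bounded set has no efficient point.

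On the other hand, a separable subset of $Y$ consists of functions which are constant outside one fixed countable set. These functions form a closed subspace of $\mathbb R^\Gamma$. Hence closed separable subsets of $Y$ are complete. By Theorem 6.1, those which are nonempty and lower bounded have efficient points.

## References

[1] Borwein, J. M.: On the existence of Pareto efficient points. Math. Oper. Res., **8** (1983) 64–73.

[2] Drewnowski, L.: Un théorème sur les opérateurs de $l_\infty(\Gamma)$. C. R. Acad. Sci. Paris Sér. A, **281** (1975) 967–969.

[3] Flores-Bazán, F.; E. Hernández; V. Novo: Characterizing efficiency without linear structure: a unified approach. J. Global Optim., **41** (2008) 43–60.

[4] Ha, T. X. D.: On the existence of efficient points in locally convex spaces. J. Global Optim., **4** (1994) 265–278.

[5] Ha, T. X. D.: A note on a class of cones ensuring the existence of efficient points in bounded complete sets. Optimization, **31** (1994) 141–152.

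[6] Hamel, A. H.; C. Zălinescu: Minimal element theorems revisited. arXiv:1805.12193 (2018).

[7] Jarchow, H.: Locally Convex Spaces. Teubner, Stuttgart, 1981.

[8] Kalton, N. J.: Basic sequences in $F$-spaces and their applications. Proc. Edinburgh Math. Soc., **19** (1974) 151–167.

[9] Kalton, N. J.: The basic sequence problem. Studia Math., **116** (1995) 167–187.

[10] Kalton, N. J.; J. H. Shapiro: Bases and basic sequences in $F$-spaces. Studia Math., **56** (1976) 47–61.

[11] Németh, A. B.: Between Pareto efficiency and Pareto $\varepsilon$-efficiency. Optimization, **20** (1989) 615–637.

[12] Ng, K. F.; X. Y. Zheng: Existence of efficient points in vector optimization and generalized Bishop–Phelps theorem. J. Optim. Theory Appl., **115** (2002) 29–47.

[13] Qiu, J.-H.: A partial order principle and vector variational principle for $\epsilon$-efficient solutions in the sense of Németh. arXiv:1611.03301 (2016).

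[14] Sonntag, Y.; C. Zălinescu: Comparison of existence results for efficient points. J. Optim. Theory Appl., **105** (2000) 161–188.

[15] Sterna-Karwat, A.: On existence of cone-maximal points in real topological linear spaces. Israel J. Math., **54** (1986) 33–41.

[16] Sterna-Karwat, A.: A note on convex cones in topological vector spaces. Bull. Austral. Math. Soc., **35** (1987) 97–109.
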